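# DyadicMem: Streaming Memory Writes with Minimax-Optimal Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient-descent memory writes each chunk of a stream with $K$ steps of size $\eta$, and later writes damage earlier chunks. For $L$-smooth losses with gradients bounded by $G$, ParetoMem limits this damage over a window of $W$ chunks to $O(LG^2K^2W^2\eta^2)$. We give a write rule, DyadicMem, with the same assumptions and the same order of storage. In one setting it forgets $O(LG^2K^2W\eta^2)$ on every stream, while guaranteeing progress on the new component of every gradient. In another it matches ParetoMem's first-order progress at every step and attains the minimax forgetting among all writers that do so. If a safe writer that knows the future can hold its drift over $m$ chunks to order $m^\alpha$, the optimal online dependence on the window is $W$ for $\alpha<1/2$, $W\log^2W$ for $\alpha=1/2$, and $W^{2\alpha}$ for $\alpha>1/2$. More generally, we determine the optimum up to absolute constants for every concave drift profile. The lower bound holds even with randomization and full replay.

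## 1 Introduction

A language model that reads a long stream can store it in a small state updated by gradient descent at test time (Kuratov et al., 2026). All chunks share that state, so writing one can raise the loss of another that is no longer available.

ParetoMem (Anonymous, 2027) keeps one *anchor* gradient for each of the last $W$ chunks and projects every write away from conflict with the anchors. Its main guarantee, Theorem 4 of that paper, bounds the loss increase of a protected chunk by $O(LG^2K^2W^2\eta^2)$. A chunk gains at most $K\eta G^2$ from its own write, so this bound is informative only for windows up to order $(LK\eta)^{-1/2}$.

The quadratic dependence comes from writes that agree with one another. Such writes pass every conflict test, yet together they can move the state a distance proportional to $W$, and the curvature of an old loss charges the square of that distance. Often, however, many safe directions make the same progress on the current chunk. The writer can use this freedom to keep its steps from adding up, but it must choose before seeing the later chunks.

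**DyadicMem** makes this choice by greedily minimizing displacement at all dyadic time scales. A guard takes over when the displacement would exceed a radius $R$. We prove four results.

1. With $R=0$, forgetting is *linear* in $W$ on every stream. This extends the informative window to order $(LK\eta)^{-1}$.
2. With a large enough radius, the rule gives up none of ParetoMem's first-order progress, and its forgetting is controlled by the best sequence of safe writes in hindsight.
3. The resulting rate is *minimax optimal* for every concave drift profile. ParetoMem's rate is the endpoint at which nothing is known about the stream.
4. A variant bounds the forgetting of each chunk at *every age*, including after eviction.

The lower bound also shows that no rule has both linear forgetting and full progress on all streams. This is why the first two results are separate guarantees.

## 2 Background and Problem Formalization

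**The streaming protocol.** Chunks $c=0,\dots,T-1$ have losses $\ell_c$ on $\mathbb R^P$. Step $t\ge0$ belongs to chunk $c(t)=\lfloor t/K\rfloor$. The writer observes $g_t=\nabla\ell_{c(t)}(M_t)$, chooses $u_t$, and sets

$$M_{t+1}=M_t-d_t,\qquad d_t=\eta_tu_t,\qquad 0<\eta_t\le\eta .$$

The anchor of chunk $c$ is $\hat g_c=g_{cK}$. We assume $W\ge2$. We write $\rho=K\eta G$ for the largest distance that directions of norm at most $G$ can cover during one chunk.

**Safe directions.** Given tolerances $\xi_{t,s}\ge0$, let

$$\mathcal C_t=\{u:\ \|u\|\le G,\ \ \langle u,\hat g_s\rangle\ge-\xi_{t,s}\ \text{ for all chunks } s \text{ with } c(t)-W\le s<c(t)\}.$$

The main text uses zero tolerances. The appendix allows arbitrary ones.

**Two measures of plasticity.** A frozen memory forgets nothing, so a forgetting bound needs a progress guarantee beside it. Let $u_t^\star$ be the direction that ParetoMem would take from the current state and history (Definition C.1). The *reference progress* is $p_t=\langle g_t,u^\star_t\rangle$, and the safe directions that match it form the set

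$$\mathcal Q_t=\{u\in\mathcal C_t:\ \langle g_t,u\rangle\ge p_t\}.$$

The *novelty* $\nu_t$ is the distance from $g_t$ to the span of all gradients computed during earlier chunks. Orthogonal gradient descent with all those gradients stored makes progress $\nu_t^2\le G\nu_t$.

## 3 DyadicMem: Multiscale Control of Streaming Writes

### 3.1 Forgetting Is Governed by Net Displacement

Expand an old loss around the state at which its anchor was taken. Safety controls the linear term, and the remainder is at most $L/2$ times the squared *net displacement*. The task is therefore to pick $u_t\in\mathcal Q_t$ online so that the partial sums stay small.

We measure the difficulty of a stream by what is possible in hindsight. Roughly, a stream is **$\omega$-writable** if some choice from the sets $\mathcal Q_t$ moves at most $\rho\,\omega(m)$ during any $m$ consecutive chunks (Definition C.3). Every stream is writable with $\omega(m)=m$. Writes that are orthogonal across chunks give $\omega(m)=\sqrt m$. The quantity that determines the online cost is

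$$S_\omega=\sum_{k=0}^{J-1}a_k,\qquad a_k=\frac{\omega(2^k)}{2^{k/2}},\qquad J=\lceil\log_2W\rceil. \tag{1}$$

### 3.2 Greedy Selection with a Guard

Divide the stream into *blocks* of $W$ chunks. For $0\le k\le J$, divide each block from its start into *level-$k$ cells* of $2^k$ chunks, the last possibly shorter. The only level-$J$ cell is the block itself. Let $y_{t,k}$ be the sum of $d_j$ over the steps $j<t$ in the level-$k$ cell containing $t$.

**Greedy steps.** Fix positive weights with $w_J=1$ and $\sum_{k<J}w_k\le1$. The writer proposes

$$\tilde u_t=\arg\min_{u\in\mathcal Q_t}\ \sum_{k=0}^Jw_k\|y_{t,k}+\eta_tu\|^2 \tag{2}$$

and accepts the proposal if $\|y_{t,J}+\eta_t\tilde u_t\|\le R$.

**Guarded steps.** From the first rejection until the end of the block, the writer takes

$$u_t=\text{the least-norm maximizer of }\langle g_t,u\rangle\text{ over }\{u\in\mathcal C_t:\langle u,z_{c(t)}\rangle\le0\}. \tag{3}$$

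Here $z_c$ is the sum of $d_j$ over the guarded steps in earlier chunks of the same block.

> **Takeaway 1: Linear forgetting on every stream (Theorem 1).** With $R=0$, every protected chunk forgets at most $10LG^2K^2W\eta^2$, and every step makes progress at least $\min\{p_t,G\nu_t\}$.

Novelty can vanish even on an easy stream, for example when a chunk is repeated. The greedy rule does not depend on it.

> **Takeaway 2: Full progress at a cost set by hindsight (Theorem 1, Corollary 3).** With $R=\infty$, every step makes progress at least $p_t$. On an $\omega$-writable stream, suitable weights give forgetting at most $100LG^2K^2W\eta^2S_\omega^2$.

When $\omega(m)=\sqrt m$, this exceeds the hindsight bound by a factor of order $\log^2W$. That factor is the price of working online.

> **Takeaway 3: The rate is optimal for every profile (Theorem 2, Corollary 3).** No writer that makes the reference progress improves on Takeaway 2 by more than an absolute constant when $LKW\eta\le1$ and $P\ge W$. For power laws, one fixed choice of weights attains all the rates below.

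| Drift in hindsight, $\omega(m)=m^\alpha$ | ParetoMem's bound | Minimax forgetting |
|---|---|---|
| $0\le\alpha<1/2$ | $O(W^2)$ | $\Theta_\alpha(W)$ |
| $\alpha=1/2$ | $O(W^2)$ | $\Theta(W\log^2W)$ |
| $1/2<\alpha\le1$ | $O(W^2)$ | $\Theta_\alpha(W^{2\alpha})$ |

*Entries are in units of $LG^2K^2\eta^2$.*

### 3.3 Algorithmic Realization

**Cost.** DyadicMem adds $O(\log W)$ running sums to ParetoMem's buffer, so storage remains $O(WP)$. It uses one gradient per step and does not need $L$. The solutions of (2) and (3) lie in the span of at most $W+2$ known vectors. With cached inner products, a step costs $O(WP)$ arithmetic operations plus convex programs in $O(W)$ variables.

**Beyond the window.** ParetoMem protects evicted chunks only through an averaged constraint. Imposing our guard at every dyadic scale of the stream gives each of them an individual bound.

> **Takeaway 4: Every age is covered (Theorem 4).** With $O(\log T)$ extra vectors, a chunk of age $m\ge1$ forgets $O(LG^2K^2m\eta^2)$ while it is in the window and $O(G^2K\eta\sqrt m)$ at any age. Every step makes progress at least $G\nu_t$.

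## 4 Diagnostic Streams

We report no experiments. Instead, Proposition 5 analyzes two explicit streams on which ParetoMem actually forgets $\Omega(L\rho^2W^2)$, whatever its tolerance.

**A shared component.** In the first stream, each gradient is the sum of a common direction and a new one. No conflict occurs, so ParetoMem keeps moving along the common direction. DyadicMem lowers each incoming loss at least as much and forgets $O(L\rho^2W)$.

**Repeated content.** In the second stream, each new direction appears twice, so every second chunk has zero novelty. DyadicMem again makes full progress and forgets $O(L\rho^2W\log^2W)$.

## 5 Conclusion

Once conflicts with the anchors are removed, the remaining forgetting is controlled by net displacement. One extra half-space reduces it from quadratic to linear in the window. When full progress is required, multiscale greedy selection attains the minimax rate for every concave drift profile.

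## References

- Anonymous. ParetoMem: A gradient-descent memory for test-time streaming context encoding. Under review, ICLR 2027.
- B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load balancing in the $L_p$ norm. FOCS, 1995.
- M. A. Bennani, T. Doan, M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- A. Chaudhry, M. Ranzato, M. Rohrbach, M. Elhoseiny. Efficient lifelong learning with A-GEM. ICLR, 2019.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. arXiv:2204.10830, 2022.
- M. Farajtabar, N. Azizan, A. Mott, A. Li. Orthogonal gradient descent for continual learning. AISTATS, 2020.
- Y. Kuratov, M. Kairov, A. Bulatov, I. Rodkin, M. Burtsev. GradMem: Learning to write context into memory with test-time gradient descent. arXiv:2603.13875, 2026.
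- S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- K. Lê. A stochastic sewing lemma and applications. *Electron. J. Probab.*, 2020.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. ICML, 2019.
- D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.
- Y. Min, B. Wright, J. Bernstein, N. Azizan. SketchOGD: Memory-efficient continual learning. arXiv:2305.16424, 2023.
- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- H. M. T. Sin, J. Wang, A. Suzuki. Overlooked tangential dilemma in continual learning. arXiv:2612.43795, 2027.
- J. Spencer. Balancing games. *J. Combin. Theory Ser. B*, 1977.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2027.
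- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.
- G. Zheng et al. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

## A Notations and Related Work

**Notations.** For a sequence $x$ and a set of steps $I$, we write $x(I)=\sum_{t\in I}x_t$. Blocks and cells are identified with their sets of steps. Norms are Euclidean, $(r)_+=\max\{r,0\}$, and the vectors $e_r$ are orthonormal.

**Gradient projection.** The closest work is ParetoMem, from which we take the protocol, the assumptions and the anchor constraints. It builds on GEM (Lopez-Paz & Ranzato, 2017) and A-GEM (Chaudhry et al., 2019). Orthogonal gradient descent (Farajtabar et al., 2020) has forgetting guarantees for linearized models (Bennani et al., 2020; Min et al., 2023). If it stores every gradient, its writes for different chunks are orthogonal, which also gives square-root displacement. Its storage then grows with the stream, and its progress is only $\nu_t^2$.

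**Forgetting bounds.** Zheng et al. (2026) bound the empirical forgetting of SGD by a second-order term minus a cumulative alignment with fresh gradients of the old task. For constant steps the first term is linear in the number of tasks, but the alignment remains in the bound. Sin et al. (2027) study two tasks with a known convex anchor set. Schliserman & Koren (2026) treat realizable tasks in random order. The lower bounds of Chen et al. (2022) and Xu (2027) arise from limited storage of the past. Ours arises from not knowing the future.

**Sources of the techniques.** The guard uses the half-space argument of approachability and balancing games (Blackwell, 1956; Spencer, 1977). Comparing a greedy quadratic potential with an offline choice follows $L_2$ load balancing (Awerbuch et al., 1995). Splitting a triangular sum into dyadic rectangles is the Rademacher–Menshov device. The threshold $1/2$ has analogues in Young (1936) and Lê (2020). Our hard instance is inspired by the logarithmic growth of the truncated Hilbert matrix (Kwapień & Pełczyński, 1970). Benchmarks constrained on every window appear in Liakopoulos et al. (2019). To our knowledge, the multiscale write rule and the characterization by $S_\omega$ are new.

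## B Algorithm

**Algorithm 1 (DyadicMem WRITE).** The inputs are $W$, $G$, the step sizes, the tolerances, the weights and $R\in[0,\infty]$. Every block starts in greedy mode with all running sums equal to zero. At step $t$:

1. Compute $g_t$. At the first step of a chunk, store it as the chunk's anchor.
2. In greedy mode, compute $p_t$ and the proposal (2). If $\|y_{t,J}+\eta_t\tilde u_t\|\le R$, set $u_t=\tilde u_t$. Otherwise enter guarded mode.
3. In guarded mode, including the step at which it is entered, compute $u_t$ by (3).
4. Set $M_{t+1}=M_t-\eta_tu_t$. Update the running sums, reset those whose cell has ended, and discard anchors that have left the window.

## C Standing Setup and Definitions

**Definition C.1 (Reference direction).** The vector $u_t^\star$ is the Euclidean projection of $g_t$ onto the intersection of the half-spaces in the definition of $\mathcal C_t$. As in ParetoMem, the intersection may include further half-spaces $\langle u,a\rangle\ge-\xi$ with $\xi\ge0$, where $a$ is the current chunk's anchor or a nonnegative combination of older anchors.

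This intersection is convex and contains $0$, so $\langle g_t,u_t^\star\rangle\ge\|u_t^\star\|^2$. Hence $p_t\ge0$ and $\|u_t^\star\|\le\|g_t\|\le G$. The set $\mathcal Q_t$ is therefore compact, convex and contains $u^\star_t$, so (2) is well defined. The feasible set of (3) is compact, convex and contains $0$, so (3) is well defined too.

**Definition C.2 (Forgetting).** The forgetting of chunk $c$ up to age $m$ is

$$F_c(m)=\max\{\ell_c(M_{t_2})-\ell_c(M_{t_1}):\ cK\le t_1\le t_2\le \min(c+m+1,T)K\}.$$

We put $F_c=F_c(W)$. The quantity bounded in ParetoMem's Theorem 4 is the term $t_1=cK+1$, $t_2=(c+W)K+1$.

**Definition C.3 (Writability).** A *profile* is a concave nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. A block is *$\omega$-writable along a run* if there are $v_t\in\mathcal Q_t$ such that

$$\Big\|\sum_{t\in I}\eta_tv_t\Big\|\le\rho\,\omega(m)$$

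for every $m$ and every interval $I$ of its steps that meets $m$ chunks. The $v_t$ may depend on the whole run. A stream is *$\omega$-writable* if all its blocks are $\omega$-writable along every run.

Taking $v_t=u_t^\star$ shows that every stream is writable with $\omega(m)=m$.

## D Assumptions and Design Rules

The following two assumptions are those of ParetoMem. They are in force throughout, on a convex set containing the iterates.

**Assumption D.1.** Every $\nabla\ell_c$ is $L$-Lipschitz.

**Assumption D.2.** Every $\nabla\ell_c$ has norm at most $G$.

**Rule D.3 (Weights).** We set $w_J=1$. For $k<J$ we use either

$$\text{tuned weights } w_k=\frac{a_k}{S_\omega}\qquad\text{or}\qquad\text{universal weights } w_k=\frac15\Big(\frac1{(k+1)^2}+\frac1{(J-k)^2}+\frac1J\Big).$$

Both satisfy $\sum_{k<J}w_k\le1$, the second because $\pi^2/3+1<5$.

**Rule D.4 (Tolerances).** Tolerances enter the bounds through

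$$\Xi_c=\sum_{t:\ c<c(t)\le c+W}\eta_t\xi_{t,c}.$$

The default is $\xi\equiv0$, which gives $\Xi_c=0$. ParetoMem's tolerance is $\lambda$ times the path length since the anchor, and that length is at most $2W\rho$. It gives $\Xi_c\le2\lambda W^2\rho^2/G$, which preserves the linear rate in $W$ whenever $\lambda\le LG/W$.

## E Takeaways: Formal Statements and Proofs

### E.1 Preliminary lemmas

**Lemma E.1 (Displacement controls forgetting).** *Suppose that $u_t\in\mathcal C_t$ and $\langle g_t,u_t\rangle\ge0$ for all $t$. Suppose also that the states in the definition of $F_c(m)$ are pairwise within distance $D$. Then $F_c(m)\le GD$. If $m\le W$, then also*

$$F_c(m)\le\Xi_c+LD^2+L\rho^2/2 .$$

*Proof.* The first bound follows from Assumption D.2. For the second, split $[t_1,t_2]$ at $(c+1)K$ if that point lies inside it.

A step of chunk $c$ raises $\ell_c$ by at most $-\eta_t\langle g_t,u_t\rangle+L\eta^2G^2/2\le L\eta^2G^2/2$. These steps contribute at most $L\rho^2/2$ in total.

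Now let $(c+1)K\le t_1\le t_2$. For $t\in\{t_1,t_2\}$, smoothness gives

$$|\ell_c(M_t)-\ell_c(M_{cK})-\langle\hat g_c,M_t-M_{cK}\rangle|\le LD^2/2.$$

Subtracting the two expansions and using $u_t\in\mathcal C_t$,

$$\ell_c(M_{t_2})-\ell_c(M_{t_1})\le-\sum_{t=t_1}^{t_2-1}\eta_t\langle\hat g_c,u_t\rangle+LD^2\le\Xi_c+LD^2.\qquad\square$$

For a sequence $x$ on a block, let $V_k(x)=\sum_I\|x(I)\|^2$, where $I$ ranges over the level-$k$ cells.

**Lemma E.2 (Greedy selection).** *Let $d_t,x_t$ be vectors of norm at most $\eta G$, given on an initial segment of a block and extended by zero. Let $y_{t,k}$ be formed from $d$ as in Section 3.2, and suppose that for every $t$,*

$$\sum_{k=0}^Jw_k\|y_{t,k}+d_t\|^2\le\sum_{k=0}^Jw_k\|y_{t,k}+x_t\|^2 .$$

*Then*

$$\Big\|\sum_td_t\Big\|^2\le2W\rho^2+4\sum_{k<J}\frac{V_k(x)}{w_k}.$$

*Proof.* **Step 1 (telescoping).** Within each cell, the differences $\|y_{t,k}+d_t\|^2-\|y_{t,k}\|^2$ telescope. The hypothesis therefore gives

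$$\sum_{k=0}^Jw_kV_k(d)\le\sum_t\sum_{k=0}^Jw_k\big(2\langle y_{t,k},x_t\rangle+\|x_t\|^2\big). \tag{4}$$

Put $\Lambda_k=\sum_{i\ge k}w_i\le2$ and expand each $y_{t,k}$. For $j<t$, the term $2\langle d_j,x_t\rangle$ has coefficient $\Lambda_k$, where $k$ is the lowest level at which $j$ and $t$ share a cell. Each $\|x_t\|^2$ has coefficient $\Lambda_0$.

**Step 2 (terms within a chunk).** The pairs and squared terms within one chunk contribute at most $\Lambda_0\big(K(K-1)+K\big)\eta^2G^2\le2\rho^2$. Their total over the block is at most $2W\rho^2$.

**Step 3 (terms across chunks).** A level-$(k+1)$ cell $I$ consists of a left level-$k$ cell $I^-$ and a possibly empty right one $I^+$. The pairs that first share a cell at level $k+1$ contribute

$$2\Lambda_{k+1}\sum_I\langle d(I^-),x(I^+)\rangle\le4\sqrt{V_k(d)V_k(x)}\le w_kV_k(d)+\frac{4V_k(x)}{w_k},$$

by Cauchy–Schwarz and the arithmetic–geometric mean inequality.

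**Step 4 (cancellation).** Insert these bounds into (4). The terms $w_kV_k(d)$ with $k<J$ cancel, leaving $w_JV_J(d)=\|\sum_td_t\|^2$ on the left. $\square$

**Lemma E.3 (Guarded progress).** *Let $u_t$ be the least-norm maximizer of $\langle g_t,u\rangle$ over $\mathcal C_t$, subject to finitely many constraints $\langle u,z\rangle\le0$. Suppose each $z$ lies in the span $\mathcal N$ of the gradients of earlier chunks. Then $\langle g_t,u_t\rangle\ge G\nu_t$ and $u_t\in\mathcal N+\mathbb Rg_t$.*

*Proof.* Let $g^\perp$ be the component of $g_t$ orthogonal to $\mathcal N$. The anchors defining $\mathcal C_t$ lie in $\mathcal N$. So $Gg^\perp/\|g^\perp\|$, read as $0$ if $g^\perp=0$, is feasible and has objective $G\nu_t$.

Orthogonal projection onto $\mathcal N+\mathbb Rg_t$ preserves feasibility and the objective, and it shortens every vector outside that space. This proves the second claim. $\square$

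### E.2 Proof of Takeaways 1 and 2: the upper bounds

For a profile $\omega$, put

$$\Gamma_\omega=\rho\sqrt W\,\Big(2+8\sum_{k<J}\frac{a_k^2}{w_k}\Big)^{1/2}.$$

**Theorem 1 (Windowed forgetting and progress).** *Run Algorithm 1 with any $R\in[0,\infty]$ and any weights as in Section 3.2.*

*(i) On every stream, with $\Delta=\min\{R+\rho\sqrt W,\ \rho W\}$, every chunk satisfies*

$$F_c\le\min\{3G\Delta,\ \Xi_c+10L\Delta^2\}. \tag{5}$$

*In particular, $R=0$ and $\xi\equiv0$ give $F_c\le10LG^2K^2W\eta^2$.*

*(ii) Every greedy step has $\langle g_t,u_t\rangle\ge p_t$. Every guarded step has $\langle g_t,u_t\rangle\ge G\nu_t$.*

*(iii) If $R\ge\Gamma_\omega$, a block that is $\omega$-writable along the run has no guarded step. If moreover all blocks meeting chunks $c,\dots,c+W$ are $\omega$-writable along the run, then (5) holds with $\Delta=\Gamma_\omega$.*

*Proof.* **(ii)** Greedy directions belong to $\mathcal Q_t$. The vector $z_c$ starts at zero and accumulates only guarded displacements. By induction over chunks, Lemma E.3 shows that $z_c$ lies in the span of the gradients of earlier chunks. The same lemma then gives the bound for guarded steps.

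**(i)** By the acceptance test, every prefix of the greedy part of a block has displacement at most $R$.

Let $q$ be a partial sum of the guarded displacements of chunk $c$. Then $\|q\|\le\rho$ and $\langle q,z_c\rangle\le0$, so

$$\|z_c+q\|^2\le\|z_c\|^2+\rho^2. \tag{6}$$

Every prefix of the guarded part therefore has displacement at most $\rho\sqrt W$. Together with the trivial bound $\rho W$, this places every state of the block, including its final state, within $\Delta$ of its initial state.

Chunks $c,\dots,c+W$ meet at most two consecutive blocks, so their states are pairwise within $3\Delta$. By (ii), Lemma E.1 applies with $D=3\Delta$. Since $\rho\le\Delta$, it gives (5).

**(iii)** Let $v$ witness writability. Consider a step $\tau$ of the block such that all earlier steps of the block were greedy. Apply Lemma E.2 to the segment ending at $\tau$, with $x_t=\eta_tv_t$ and with $\eta_\tau\tilde u_\tau$ in place of $d_\tau$. Its hypothesis holds by (2), because $v_t\in\mathcal Q_t$.

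For $k<J$ there are at most $\lceil W/2^k\rceil\le2W/2^k$ cells of level $k$. Each meets the segment in an interval covering at most $2^k$ chunks. Hence $V_k(x)\le2W\rho^2a_k^2$, and the lemma gives

$$\|y_{\tau,J}+\eta_\tau\tilde u_\tau\|\le\Gamma_\omega\le R.$$

The proposal is accepted. By induction, all steps of the block are greedy and all its prefixes have displacement at most $\Gamma_\omega$. Since $\Gamma_\omega\ge\rho$, the last paragraph of the proof of (i) applies with $\Delta=\Gamma_\omega$. $\square$

**Remark (Actual descent).** By smoothness, a step changes the current loss by at most $-\eta_t\langle g_t,u_t\rangle+L\eta_t^2G^2/2$. If $L$ is known and $L\eta\le2$, one can also enforce monotone descent. Replace $\langle g_t,u\rangle$ by $\phi_t(u)=\langle g_t,u\rangle-L\eta_t\|u\|^2/2$ in $p_t$, in $\mathcal Q_t$ and in (3). Since $\phi_t(u_t^\star)\ge0$ and $\phi_t(0)=0$, no step then raises the current loss. The proofs of (i) and (iii) are unchanged, with writability referring to the new sets.

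### E.3 Proof of Takeaway 3: the matching lower bound

An *online writer* chooses $u_t$ from private randomness and full descriptions of $\ell_0,\dots,\ell_{c(t)}$. It is subject to no storage, norm or safety constraint. Define

$$H(r)=\begin{cases}Lr^2/2,&0\le r\le G/(2L),\\ Gr/2-G^2/(8L),&r>G/(2L).\end{cases}$$

This function is convex and nondecreasing, and $H(r)\ge\min\{Lr^2/2,\,Gr/4\}$. Put $\Delta_\omega=\rho\sqrt W\,S_\omega$.

**Theorem 2 (Lower bound).** *Let $P\ge W$, $\eta_t\equiv\eta$ and $0<\theta\le1$, and let $\omega$ be any profile. Consider an online writer that satisfies $\langle g_t,u_t\rangle\ge\theta p_t$ almost surely at every step of every $\omega$-writable stream. There is an $\omega$-writable stream of $W+1$ convex losses, satisfying Assumptions D.1 and D.2 on $\mathbb R^P$, on which*

$$\mathbb E F_0\ge H(\theta\Delta_\omega/48).$$

*Proof.* **Step 1 (decomposing the profile).** Let $\tilde\omega$ interpolate $\omega$ linearly at $0,1,2,4,\dots,2^{J-1}$ and be constant afterwards. It is concave and at most $\omega$. Let $\mu_k\ge0$ be the drop in its slope at $2^k$. Then

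$$\tilde\omega(m)=\sum_{k<J}\mu_k\min\{m,2^k\},\qquad\sum_{k<J}\mu_k=1 .$$

Put $B=\sum_k\mu_k2^{k/2}\le\sqrt W$. Since $\tilde\omega=\omega$ at the nodes,

$$S_\omega=\sum_{k<J}\mu_k2^{k/2}\sum_{l<J}2^{-|l-k|/2}\le6B. \tag{7}$$

**Step 2 (the stream).** For signs $\sigma_1,\dots,\sigma_W$, let $\epsilon_r=\sigma_re_r$ when $1\le r\le W$, and let $\epsilon_r=0$ otherwise. Put $\gamma=GB/(4W)$ and $h_c=\gamma\sum_{r\le c}\epsilon_r$. Define

$$\ell_0(M)=H(\|M-M_0\|),\qquad \ell_c(M)=\langle h_c,M\rangle\quad(1\le c\le W).$$

The gradient of $\ell_0$ is the projection of $L(M-M_0)$ onto the ball of radius $G/2$, and $\|h_c\|\le\gamma\sqrt W\le G/4$. Both assumptions therefore hold.

We have $\hat g_0=0$ and $\langle h_c,h_s\rangle\ge0$, so $u_t^\star=g_t$ along every run. In particular, $p_t=\gamma^2c$ on chunk $c\ge1$.

**Step 3 (directions chosen in hindsight).** Define

$$f_{c,k}=\sum_{c-2^k<r\le c}\epsilon_r-\sum_{c<r\le c+2^k}\epsilon_r .$$

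On chunk $0$, take $v_t=g_t\in\mathcal Q_t$. On chunk $c\ge1$, take

$$v_t=\frac G4\sum_{k<J}\mu_k2^{-k/2}f_{c,k}.$$

We check that $v_t\in\mathcal Q_t$ for $c\ge1$. Since $\|f_{c,k}\|\le2^{(k+1)/2}$, we have $\|v_t\|\le G$. Since $\langle h_s,f_{c,k}\rangle\ge0$ for $s\le c$, the anchor constraints hold. Finally, $\langle h_c,f_{c,k}\rangle=\gamma\min\{c,2^k\}\ge\gamma c2^k/W$, so

$$\langle h_c,v_t\rangle\ge\frac{GB}{4W}\,\gamma c=p_t .$$

**Step 4 (their drift).** Let $\psi_{c,k}=\sum_r(2^k-|r-c|)_+\,\epsilon_r$. Comparing coefficients gives $f_{c,k}=\psi_{c,k}-\psi_{c+1,k}$. Also,

$$\|\psi_{c,k}\|^2\le2^k\sum_{j\in\mathbb Z}(2^k-|j|)_+=2^{3k}.$$

Let $I$ be an interval of steps that meets $m$ chunks and avoids chunk $0$. The vector $K^{-1}\sum_{t\in I}f_{c(t),k}$ is a difference of two points on the polygonal path through $\psi_{1,k},\dots,\psi_{W+1,k}$. Its norm is therefore at most $2\cdot2^{3k/2}$. By the triangle inequality, its norm is also at most $m2^{(k+1)/2}$. It is thus at most $2\cdot2^{k/2}\min\{m,2^k\}$, and

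$$\|\eta\,v(I)\|\le\frac\rho2\sum_k\mu_k\min\{m,2^k\}\le\frac\rho2\,\omega(m).$$

If the interval also meets chunk $0$, those steps add at most $\rho/2\le\rho\,\omega(m)/2$. The stream is therefore $\omega$-writable for every choice of signs.

**Step 5 (every online writer moves far).** Draw the signs independently and uniformly, and condition on the writer's randomness. The direction $u_t$ does not depend on $\sigma_r$ for $r>c(t)$. With $h_0=0$, this gives

$$\mathbb E\langle h_W,u_t\rangle=\mathbb E\langle h_{c(t)},u_t\rangle\ge\theta\gamma^2c(t).$$

Let $X=M_0-M_{(W+1)K}=\eta\sum_tu_t$. Summing over $t$, dividing by $\|h_W\|=\gamma\sqrt W$ and using (7),

$$\mathbb E\|X\|\ge\frac{\theta K\eta\gamma^2W(W+1)}{2\gamma\sqrt W}\ge\frac{\theta\rho B\sqrt W}{8}\ge\frac{\theta\Delta_\omega}{48}.$$

Since $F_0\ge H(\|X\|)$, Jensen's inequality gives $\mathbb EF_0\ge H(\theta\Delta_\omega/48)$. After averaging over the writer's randomness, some fixed sign vector attains this bound. $\square$

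**Corollary 3 (Minimax forgetting).** *Let $P\ge W$, $T\ge W+1$, $\eta_t\equiv\eta$ and $\xi\equiv0$. Let $\mathcal F(\omega)$ be the infimum, over online writers with $\langle g_t,u_t\rangle\ge p_t$ at every step, of the supremum of $\mathbb EF_c$ over $\omega$-writable streams and their chunks. For every profile,*

$$\frac1{4608}\min\{L\Delta_\omega^2,G\Delta_\omega\}\ \le\ \mathcal F(\omega)\ \le\ 100\min\{L\Delta_\omega^2,G\Delta_\omega\}.$$

*DyadicMem with $R=\infty$ and tuned weights attains the upper bound. With universal weights it is within a factor $O(\log W)$ of optimal for every profile, and within a factor $O_\alpha(1)$ for $\omega(m)=\min\{m,m^\alpha\}$, $0\le\alpha\le1$.*

*Proof.* The lower bound is Theorem 2 with $\theta=1$, after padding the stream with zero losses, on which $v_t=0$. For tuned weights, $\sum_ka_k^2/w_k=S_\omega^2\ge1$. Hence $\Gamma_\omega^2\le10\Delta_\omega^2$, and Theorem 1(iii) gives the upper bound.

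For universal weights, $\sum_ka_k^2/w_k\le5J\sum_ka_k^2\le5JS_\omega^2$. For power laws, $a_k=2^{(\alpha-1/2)k}$, and there are three cases.

- If $\alpha<1/2$, then $S_\omega=\Theta_\alpha(1)$ and $\sum_ka_k^2/w_k\le5\sum_k(k+1)^22^{(2\alpha-1)k}=O_\alpha(1)$.
- If $\alpha=1/2$, then $S_\omega=J$ and $\sum_ka_k^2/w_k\le5J^2$.
- If $\alpha>1/2$, then $S_\omega^2=\Theta_\alpha(W^{2\alpha-1})$ and $\sum_ka_k^2/w_k\le5\sum_k(J-k)^22^{(2\alpha-1)k}=O_\alpha(W^{2\alpha-1})$. $\square$

Every profile has $a_k\le2^{k/2}$, so $\Delta_\omega\le4W\rho$. When $LKW\eta\le1$, the minimum in the corollary is therefore of order $L\Delta_\omega^2$. This gives the table in Section 3.2.

**Remark (Takeaway 1 is also optimal in order).** Take $\omega(m)=\min\{m,1\}$ in the construction, so that $B=1$. Consider a writer that stays at $M_0$ during chunk $0$, where its gradient is zero. On later chunks $\nu_t=\gamma$, and $G\nu_t=4W\gamma^2\ge p_t$. Guaranteeing progress $\min\{p_t,G\nu_t\}$ thus forces expected forgetting at least $H(\rho\sqrt W/48)$.

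### E.4 Proof of Takeaway 4: protection at every age

For $0\le k\le\lceil\log_2T\rceil$, let $z_{c,k}$ be the total displacement of the chunks $s$ with $2^k\lfloor c/2^k\rfloor\le s<c$.

**Theorem 4 (All ages).** *At every step, let $u_t$ be the least-norm maximizer of $\langle g_t,u\rangle$ over $\mathcal C_t$, subject to $\langle u,z_{c(t),k}\rangle\le0$ for all $k$. Then $\langle g_t,u_t\rangle\ge G\nu_t$, and every chunk satisfies*

$$F_c(m)\le9G\rho\sqrt{m+1}\quad(m\ge0),\qquad F_c(m)\le\Xi_c+82L\rho^2(m+1)\quad(m\le W).$$

*Proof.* The progress bound follows from Lemma E.3 by induction over chunks.

The argument of (6), applied to $z_{c,k}$, shows that the chunks in any dyadic interval $[i2^k,(i+1)2^k)$ have total displacement at most $\rho2^{k/2}$. An interval of steps meeting at most $n$ chunks splits into at most two partial chunks and at most two dyadic intervals of each length $2^k\le n$. Its displacement is therefore at most

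$$2\rho+\frac{2\rho\sqrt n}{1-2^{-1/2}}\le9\rho\sqrt n .$$

Apply Lemma E.1 with $D=9\rho\sqrt{m+1}$. $\square$

### E.5 Separation from ParetoMem

**Proposition 5.** *Let $P\ge W+1$, $\eta_t\equiv\eta$ and $LKW\eta\le1$. Take $\ell_0(M)=H(\|M-M_0\|)$ and $\ell_c(M)=\langle h_c,M\rangle$ for $1\le c\le W$, where*

$$\text{(a) } h_c=\tfrac G2(e_0+e_c)\qquad\text{or}\qquad\text{(b) } h_c=\tfrac G2(e_0+e_{\lceil c/2\rceil}).$$

*On both streams, ParetoMem has $F_0\ge L\rho^2W^2/8$ for every tolerance and every decay rate of its averaged constraint. DyadicMem with $\xi\equiv0$ and universal weights has*

- *$F_0\le10L\rho^2W$ on (a), with $R=0$;*
- *$F_0=O(L\rho^2W\log^2W)$ on (b), with $R=\infty$.*

*In both cases, each of its steps lowers the current loss at least as much as the corresponding step of ParetoMem.*

*Proof.* Both writers stay at $M_0$ during chunk $0$. All later gradients have nonnegative inner products, so ParetoMem takes $u_t=h_{c(t)}$, and $p_t=G^2/2$. It moves a distance $W\rho/2\le G/(2L)$ along $e_0$. Hence $F_0\ge H(W\rho/2)=L\rho^2W^2/8$.

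On (a), $\nu_t\ge G/2$ after chunk $0$, so $G\nu_t\ge p_t$. Theorem 1(i) and (ii) give the forgetting bound and full progress.

On (b), take $v_t=0$ on chunk $0$ and $v_t=Ge_{\lceil c/2\rceil}$ on chunk $c\ge1$. These directions lie in $\mathcal Q_t$. Each coordinate is used by at most two chunks, so they witness writability along the run with $\omega(m)=\min\{m,\sqrt{2m}\}$. Then $a_k^2\le2$ and $\sum_ka_k^2/w_k\le10J^2$, and Theorem 1(iii) applies.

The losses after chunk $0$ are linear, so the decrease at step $t$ is exactly $\eta\langle g_t,u_t\rangle$. This proves the last claim. $\square$

## F Limitations and Future Work

**Progress.** The reference progress is first order and is evaluated at our writer's state and history. For nonlinear losses, a separate run of ParetoMem would see different gradients. Our directions can also be longer than ParetoMem's, although never longer than $G$. The lower bound is stated in terms of this cap, and for slowly growing profiles its linear losses have gradients much smaller than $G$.

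**Adaptivity.** The universal weights are optimal for all power laws, but for other profiles we prove optimality only up to a factor $O(\log W)$. We do not know whether one rule is within an absolute constant for all profiles at once. We also do not claim that Theorem 4 is optimal at every age beyond the window.

**Practice.** The analysis assumes that the small convex programs are solved exactly. The drift profiles of language-model streams remain to be measured.
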